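# Nonparametric Identification of Latent Concepts without Invertibility

Claude

*Autonomous unpublished manuscript*

## Abstract

An observation rarely shows every concept behind it. Objects hide one another, sensors are noisy, and many concepts may be squeezed into a few measurements. Nonparametric guarantees for concept learning nevertheless assume a generator that can be inverted. We show that comparing classes makes this assumption unnecessary, and that the *Structural Diversity* condition of Zheng, Xie and Zhang (2025) is exactly the structural condition needed in its place.

Under that condition, generic class-conditional laws over infinitely many classes determine the number of concepts, their value spaces, the class–concept structure and the generator, which may be noisy and many-to-one. The concept laws of each class are determined up to a symmetry of the generator. This guarantee fails for every structure that violates the condition.

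For binary concepts, finitely many classes suffice. For almost all concept probabilities, the combinations of $O(n\log n)$ binary class labels identify $n$ concepts through every channel that depends on each of them, even one that outputs a single bit. The only ambiguities are affine rescaling and the symmetries of the channel. The same argument determines the distributions of unseen class combinations.

## 1 Introduction

A child who watches animals through leaves sees a different fragment each time. No single glimpse determines the coat, the camouflage and the surrounding vegetation. Still, by comparing species across habitats and seasons, the child learns that these are separate things.

Zheng, Xie and Zhang (2025), henceforth ZXZ, proposed comparison between classes as a basis for provable concept learning. They sought guarantees free of restrictions on concept types and functional relations, and named the absence of occlusion as one such restriction. Their theorems, however, require the generator to be a diffeomorphism onto its image. Every concept must therefore be computable from every observation.

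Some form of this requirement runs through the field.

- Nonlinear ICA and mechanism sparsity assume injective mixing, possibly followed by removable noise (Hyvärinen et al., 2019; Khemakhem et al., 2020; Lachapelle et al., 2022). So does the recent set-theoretic theory of Zheng et al. (2026).
- Squires and Ravikumar (2026) allow stochastic generators, each an injection followed by one common kernel that is injective on distributions.
- Other results recover the lost information from neighbouring time steps (Chen et al., 2024), or from several conditionally independent measurements (Allman et al., 2009; Zheng, Liu, et al., 2025).

This leaves a basic question open:

> *If the generator is unknown and may discard information in any way, can comparison still identify the concepts?*

We show that it can. We first characterize all structures and generators that can reproduce sufficiently varied classes (Thm. 1), which gives partial guarantees for any structure (Cor. 1). We then prove that Structural Diversity yields element-wise identifiability for concepts of any compact type (Thm. 2), and that no weaker structural condition does (Prop. 2). Finally, for binary concepts we obtain identifiability from an explicit finite set of classes (Thm. 3) and extrapolation to unseen ones (Cor. 2). To our knowledge, these are the first element-wise guarantees for concept learning through an unknown lossy channel with no prescribed form.

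The closest mathematics lies outside concept learning. When different concepts depend on disjoint class variables, Thm. 3 is essentially the uniqueness of the Tucker (1966) decomposition. The difficulty here is overlap: every class variable may move many concepts at once.

For randomly drawn concept laws, the Hoover–Kallenberg equivalence theorem for exchangeable arrays gives a measure-theoretic counterpart of Thm. 1 and Thm. 2(ii) (Kallenberg, 2005, Ch. 7; Diaconis and Janson, 2008; Elek and Szegedy, 2012). That theorem compares the distributions of two infinite random arrays. Our results concern a fixed family of classes, recover the concepts of each class, and hold exactly on finite designs in the binary case.

## 2 Preliminaries

**Data-generating process.** A class is a tuple $c=(c_1,\dots,c_u)\in C=C_1\times\dots\times C_u$. Concept $z_i$, for $i\in[n]$, takes values in a compact metric space $Z_i$, so it may be discrete, continuous or multidimensional. Given $c$, the concepts are independent, and $z_i$ has a law $\xi_i(c)$. The observation $x$ lies in a Polish space and is drawn from an unknown channel $K(\cdot\mid z)$ that is weakly continuous in $z$.

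This includes $x=f(z,z_B)$, where $z_B$ is arbitrary class-independent noise and $f$ is measurable and continuous in $z$. Injectivity is not required.

**Connective structure.** The structure is a matrix $M\in\{0,1\}^{n\times u}$. Row $i$ has a nonempty *support* $S_i\subseteq[u]$, and $\xi_i(c)$ depends only on $c_{S_i}$. We view $\xi_i$ as a table indexed by $c_{S_i}$. Thus

$$p(\cdot\mid c)=F\big(\xi_1(c_{S_1}),\dots,\xi_n(c_{S_n})\big),\tag{1}$$

$$F(t_1,\dots,t_n)=\int K(\cdot\mid z)\,t_1(dz_1)\cdots t_n(dz_n).\tag{2}$$

Much of the theory uses only (1). A *model* is any triple $(M,\xi,F)$ in which $\xi_i$ takes values in a compact metric space $\Xi_i$ of *states* and the *generator* $F$ is continuous. A state could be the conditional probability table of a node in a latent Bayesian network, so dependent concepts are allowed. A *channel model* is one in which $\Xi_i$ is the space of all laws on $Z_i$, with the weak topology, and $F$ is given by (2).

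**Technical notation.** A tuple $h=(h_1,\dots,h_n)$ of maps acts coordinatewise. The group $\mathrm{Aut}(F)$ consists of the tuples $G$ of homeomorphisms with $F\circ G=F$. We write $t_{-i}$ for $t$ without coordinate $i$.

**Observational equivalence.** Hats denote a second model, whose number of concepts and state spaces may differ. Two models are *equivalent* if they give the same $p(\cdot\mid c)$ for every $c$.

We need two nondegeneracy conditions. Each concerns one model alone.

**Definition 1 (Visibility).** A model is *visible* if each $\Xi_i$ has at least two points and, for any distinct $s,s'\in\Xi_i$, some $t_{-i}$ gives $F(s,t_{-i})\ne F(s',t_{-i})$.

Visibility only removes distinctions that no context could ever reveal. For a binary concept, it says that $K$ depends on $z_i$.

**Definition 2 (Richness).** For maps $\phi_j:[m]\to C_j$, write $\phi(v)=(\phi_j(v_j))_j$. A model is *rich* if, for every $m$, the arrays
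$$\big(\xi_i(\phi(v)):\ i\in[n],\ v\in[m]^{S_i}\big)$$
are dense in $\prod_i\Xi_i^{[m]^{S_i}}$ as $\phi$ varies. It is *rich at* $c^*$ if the same holds for maps $\phi_j:\{0,\dots,m\}\to C_j$ with $\phi_j(0)=c_j^*$, using the entries $v\in\{0,\dots,m\}^{S_i}\setminus\{0\}$.

Richness at any one class implies richness. Both properties are generic.

**Proposition 1.** *Let every $C_j$ be countably infinite. Draw all table entries independently, those of $\xi_i$ from a law with full support on $\Xi_i$. Almost surely the model is rich at every class. The tables with this property also form a dense $G_\delta$ set.*

## 3 Identifiability Theory

Sec. 3.1 treats arbitrary structures, Sec. 3.2 identifies all concepts, and Sec. 3.3 treats finitely many classes. Proofs are in Appx. B.

> **Running example.** The class variables are species, habitat and season. Camouflage has support $\{1,2\}$, vegetation has support $\{2,3\}$, and coat has support $\{1,3\}$. Every class variable moves two concepts, and vegetation may hide the animal.

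### 3.1 Learning Generators by Local Comparison

**Theorem 1 (All explanations are local).** *Let $(M,\xi,F)$ be rich, and let $\hat M$ and $\hat F$ be any structure and generator. Tables $\hat\xi$ that make $(\hat M,\hat\xi,\hat F)$ equivalent to it exist if and only if there are maps*
$$h_k:\prod_{i:\,S_i\subseteq\hat S_k}\Xi_i\to\hat\Xi_k\qquad\text{with}\qquad F=\hat F\circ(h_1,\dots,h_{\hat n}).$$

> **Insights.** If an estimated concept is not linked to class variable $j$, its map $h_k$ ignores every true concept that is linked to $j$. This is the pattern in Theorem 1 of ZXZ, here at the level of generators. It needs no invertibility, regularization or condition coupling the estimate to the truth.

**Corollary 1 (Partial identifiability).** *Two equivalent models that are visible and rich have the same inclusion-maximal supports. Suppose also that $S_i=\hat S_k$, and that in both models this set neither contains nor is contained in the support of another concept. Then $h_k$ is a homeomorphism $\Xi_i\to\hat\Xi_k$, and no other $h_{k'}$ depends on concept $i$.*

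### 3.2 Learning All Concepts by Global Comparison

**Assumption 1 (Structural Diversity).** $S_k\not\subseteq S_i$ whenever $k\ne i$.

For $n\ge2$ this is equivalent to Assumption 1 of ZXZ. They ask, for each nonzero row $i$, for a set of columns on which it is the only zero row. Such a set exists exactly when the complement of $S_i$ is one.

**Theorem 2 (Identifiability without invertibility).** *Consider two equivalent models that are visible, rich and structurally diverse. After reordering the concepts, the following hold.*

1. *(i) Structure: $\hat n=n$ and $\hat M=M$.*
2. *(ii) Generator: there are homeomorphisms $h_i:\Xi_i\to\hat\Xi_i$ with $\hat F\circ h=F$.*
3. *(iii) Classes: for every class $c$ at which the true model is rich, $\hat\xi(c)=h(G\,\xi(c))$ for some $G\in\mathrm{Aut}(F)$, which may depend on $c$.*
4. *(iv) Values: for channel models, each $h_i$ is the push-forward by a homeomorphism $\tau_i:Z_i\to\hat Z_i$, and $\hat K(\cdot\mid\tau(z))=K(\cdot\mid z)$. Likewise, $\mathrm{Aut}(F)$ consists of the push-forwards by coordinatewise homeomorphisms that preserve $K$.*

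> **Insights.** Suppose the channel has no nontrivial coordinatewise symmetry. Then $(\hat z,x)$ and $(\tau(z),x)$ have the same joint law in each class covered by (iii). So even the posterior of a concept hidden in a given image is identified. Whenever $z_i$ is computable from $x$, we recover the usual conclusion $\hat z_i=\tau_i(z_i)$ almost surely.

**Proposition 2 (Necessity).** *Let every $C_j$ be countably infinite, and let $M$ violate Assumption 1. There is a visible channel model with structure $M$, rich at every class, that is equivalent to a visible, rich and structurally diverse channel model with fewer concepts.*

**Discussion on structural diversity.** Thm. 2 and Prop. 2 show that a structure guarantees identifiability for all visible generators exactly when it is structurally diverse. The dimension of $x$ plays no role. With $u$ class variables, as many as $\binom{u}{\lfloor u/2\rfloor}$ concepts can be identified.

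*Limitations.* Richness requires infinitely many classes. For channel models, it also implies that some classes make a concept nearly deterministic. Finitely many classes cannot suffice for unrestricted concept types, since the choice $\hat z_j=c_j$ then fits any data. We also assume compact state spaces and absorb $z_B$ into the channel, so our hypotheses are not implied by those of ZXZ.

### 3.3 Learning Concepts and Structure from Finitely Many Classes

Now let the concepts be binary, as with "predator" or "shell", and identify $\xi_i(c)$ with $P(z_i=1\mid c)$. For each event, $F$ is a polynomial that is affine in each variable, and we extend it to $\mathbb R^n$. In this subsection, $\mathrm{Aut}(F)$ denotes the tuples of invertible affine maps of $\mathbb R$ that preserve $F$.

For $n\ge2$, define the *margin*
$$\Delta=\min_{i\ne k}|S_i\setminus S_k|.$$
Structural Diversity says that $\Delta\ge1$.

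**Theorem 3 (Finitely many classes, every channel).** *Let $n\ge2$ and $C=[q]^u$, with*
$$q^\Delta\ge(6n)^{2n+2}.$$
*Suppose that the table entries are algebraically independent over $\mathbb Q$, as holds Lebesgue-almost everywhere. Let $K$ be any channel that depends on every concept. Consider any equivalent model with at most $n$ binary concepts and no more table entries, that is, $\sum_kq^{|\hat S_k|}\le\sum_iq^{|S_i|}$. After reordering:*

1. *$\hat n=n$ and $\hat M=M$;*
2. *$\hat F\circ h=F$ for invertible affine maps $h_1,\dots,h_n$;*
3. *for every class $c$, $\hat\xi(c)=h(G\,\xi(c))$ for some $G\in\mathrm{Aut}(F)$.*

> **Insights.** The exceptional null set of tables is the same for all channels. The estimate need not be generic, visible or structurally diverse, and no class needs to make a concept nearly certain. Conversely, items 1–3 imply equivalence, so they describe the ambiguity exactly.

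**Discussion on the number of labels.** For large $q$, Structural Diversity alone gives the required margin. It is also necessary: the construction for Prop. 2 works for all tables and lowers the number of entries.

For multi-hot labels, $q=2$. If $M$ has independent fair entries, each $|S_i\setminus S_k|$ is binomial with mean $u/4$. By Chernoff's bound, $\Delta\ge u/8$ with probability at least $1-n^2e^{-u/32}$. Hence $u=O(n\log n)$ labels suffice for a typical dense structure.

This is optimal up to the logarithm. If $u<n$, the model $\hat z_j=c_j$ fits with fewer concepts and fewer entries.

**Discussion on the affine ambiguity.** The maps $h_i$ cannot be avoided, because flip noise can be moved between a concept and the channel. Henry et al. (2014) describe this ambiguity for a single mixture.

Our proof never uses positivity, so it also applies when each true table is an invertible affine image of a generic one. Suppose both models are normalized so that every table has minimum $0$ and maximum $1$, and $\mathrm{Aut}(F)$ is trivial. Then only the names of the two values remain ambiguous.

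ZXZ list compositional generalization as future work, and Yi et al. (2026) study it for attribute-indexed concept models. Here it follows even when symmetries are present.

**Corollary 2 (Unseen combinations).** *In Thm. 3, replace $C$ by $[N]^u$ for any $N\ge q$, keeping both inequalities in $q$. Assume that the models agree only on the classes $c$ for which $\{j:c_j>q\}$ lies inside some $S_i$. Then all the conclusions hold, and the models agree on all $N^u$ classes.*

This design has at most $q^u\sum_iN^{|S_i|}$ classes. As $N$ grows, that is a constant times the number of table entries.

## 4 Examples

Our results concern population distributions, and we illustrate them analytically.

**One pixel, many layers.** Let $z_i=(\alpha_i,w_i)$ for $i<n$, where $0\le w_i\le\alpha_i\le1$. These are the opacity and premultiplied brightness of a layer. Let $z_n=w_n\in[0,1]$ be the background. We observe only
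$$x=\sum_{i=1}^nw_i\prod_{k<i}(1-\alpha_k).$$

When all other layers are transparent, $x=w_i+w_n(1-\alpha_i)$. Its moments, as $w_n$ varies, determine the law of $z_i$. When all layers are transparent, $x=w_n$. So the model is visible.

The range of $x$ given $z_1$ is $[w_1,w_1+1-\alpha_1]$, so every symmetry fixes $z_1$. Making that layer transparent and repeating shows that $\mathrm{Aut}(F)$ is trivial. Under Thm. 2, a model with $2n-1$ latent dimensions is therefore identified from scalar observations.

**One bit.** Let $x$ and $n\ge3$ concepts be binary, and let $F$ be the probability that $x=1$. For almost every channel, the coefficient of $t_1\cdots t_n$ is nonzero. A translation then removes all terms of degree $n-1$, and generically leaves every linear coefficient nonzero.

For a symmetry $t_i\mapsto\lambda_it_i+\mu_i$, the terms of degree $n-1$ force $\mu_i=0$. The linear terms then force $\lambda_i=1$. So Thm. 3 identifies each table up to a single affine map.

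**A real ambiguity.** In the running example, take finitely many classes and $x=z_1z_2z_3$. We may multiply $\xi_1$ and divide $\xi_2$ by the same function of habitat, chosen close to $1$. The data do not change, so $G$ cannot be dropped from Thm. 3.

## 5 Conclusion

Comparison can identify concepts that no single observation determines, and Structural Diversity is the exact structural condition for doing so through every visible generator. We have not proved finite-sample rates or given an efficient estimator. The finite-class theorem is limited to binary concepts, and we do not know whether its logarithmic factor is needed.

# Appendices

## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $S_i$ | class variables that affect concept $i$ |
| $\Xi_i,\ \xi_i$ | state space and table of concept $i$ |
| $F,\ \mathrm{Aut}(F)$ | generator and its coordinatewise symmetries |
| $J_I$ | $\bigcap_{i\in I}S_i$, with $J_\emptyset=[u]$ |
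| $I+k$ | $I\cup\{k\}$ |
| $\rho$ | a metric for weak convergence of laws of $x$ |

## B Proofs

### B.1 Proof of Proposition 1

Fix $c^*$, $m$ and a nonempty open set of arrays from a countable base. Choose infinitely many grids through $c^*$ whose other values are all distinct and differ from those of $c^*$. Their arrays use disjoint table entries, so they are independent. Each falls in the open set with the same positive probability, so almost surely one does.

The event that some grid succeeds is open. It is dense because it has probability one under a measure of full support. Intersecting the countably many such events proves both claims. ∎

### B.2 Proof of Theorem 1

We use the following theorem (Nešetřil and Rödl, 1977; Abramson and Harrington, 1978). A *copy* means an isomorphic induced substructure.

*Fix a finite relational language. For finite linearly ordered structures $A,B$ and any finite number of colours, there is a finite linearly ordered structure $D$ such that every colouring of the copies of $A$ in $D$ is constant on the copies of $A$ inside some copy of $B$.*

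Our use of it follows the extraction of generalized indiscernibles in model theory (see Chernikov et al., 2019).

**Lemma 1.** *Let $(E_\nu)$ and $(T_\kappa)$ be finite families of nonempty subsets of $[u]$, and let $A_\nu,Y_\kappa$ be finite nonempty sets. There are $m$ and arrays $\alpha_\nu:[m]^{E_\nu}\to A_\nu$ with the following property. For any colourings $\chi_\kappa:[m]^{T_\kappa}\to Y_\kappa$, one can choose $v^\omega\in[m]^u$ for each $\omega\in\prod_\nu A_\nu$ so that*

- *$\alpha_\nu(v^\omega_{E_\nu})=\omega_\nu$ for all $\nu$;*
- *$\chi_\kappa(v^\omega_{T_\kappa})$ depends only on $(\omega_\nu:E_\nu\subseteq T_\kappa)$.*

*Proof.* Take a relation $R_{\nu,a}$ of arity $|E_\nu|$ for each $a\in A_\nu$. Let $B$ be a disjoint union of increasing $u$-tuples $v^\omega$. Its only relations are $R_{\nu,\omega_\nu}(v^\omega_{E_\nu})$. The isomorphism type of $v^\omega_{T_\kappa}$ depends only on $(\omega_\nu:E_\nu\subseteq T_\kappa)$.

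Apply the theorem successively, once for each $\kappa$ and each such type, using the previous output as the next $B$. Call the final structure $D$, and identify its universe with $[m]$. Set $\alpha_\nu(v)=a$ if $a$ is the only element with $R_{\nu,a}(v)$, and define it arbitrarily otherwise.

Given the colourings, list each copy of a type in increasing order and colour it by $\chi_\kappa$. Passing to monochromatic copies in reverse order yields a copy of $B$ with both properties. ∎

**Lemma 2.** *Consider equivalent models, the true one rich at $c^*$. Let $\Omega$ be the product space with one coordinate $\omega_{i,E}\in\Xi_i$ for each $i$ and each nonempty $E\subseteq S_i$. Put $\omega_{i,\emptyset}=\xi_i(c^*)$.*

*There are maps $y_{k,T}:\Omega\to\hat\Xi_k$, for $T\subseteq\hat S_k$, that depend only on the coordinates with $E\subseteq T$, satisfy $y_{k,\emptyset}=\hat\xi_k(c^*)$, and obey*
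$$F\big((\omega_{i,S_i\cap W})_i\big)=\hat F\big((y_{k,\hat S_k\cap W}(\omega))_k\big)\quad\text{for all }\omega\in\Omega,\ W\subseteq[u].\tag{3}$$
*If the true model is merely rich, the same holds with only $E=S_i$, $T=\hat S_k$ and $W=[u]$.*

*Proof.* We impose no regularity on the maps. So the systems $(y_{k,T})$ with the prescribed dependence form a compact space, by Tychonoff's theorem. Requiring one instance of (3) to hold within $\varepsilon$ is a closed condition. It therefore suffices to satisfy (3) within $\varepsilon$ on a product of finite sets $A_{i,E}\subseteq\Xi_i$.

By uniform continuity, partition each $\hat\Xi_k$ into finitely many cells so that moving all arguments within their cells changes $\hat F$ by at most $\varepsilon/2$. Apply Lemma 1 with $\nu=(i,E)$, with $\kappa=(k,T)$ for $T\neq\emptyset$, and with the cells as colours.

View $v\in[m]^E$ as an element of $\{0,\dots,m\}^{S_i}$ by padding with zeros. Richness gives a grid $\phi$ on which $\xi_i(\phi(v))$ approximates $\alpha_{i,E}(v)$ for all $i,E,v$. Choose it accurate enough that the resulting error in $F$ is at most $\varepsilon/2$.

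Colour $v\in[m]^T$, padded in the same way, by the cell containing $\hat\xi_k(\phi(v))$. Let $y_{k,T}(\omega)$ be a fixed representative of the colour of $v^\omega_T$. This has the prescribed dependence, and we extend it to $\Omega$ keeping that dependence.

Equivalence at the class that equals $\phi(v^\omega)$ on $W$ and $c^*$ elsewhere gives (3) within $\varepsilon$. The second statement has the same proof, without padding. ∎

The second statement of Lemma 2 proves the "only if" part of Thm. 1, with $h_k=y_{k,\hat S_k}$. Conversely, given the maps $h_k$, set $\hat\xi_k(c)=h_k\big((\xi_i(c))_{S_i\subseteq\hat S_k}\big)$. This depends only on $c_{\hat S_k}$ and gives an equivalent model. ∎

### B.3 Proof of Corollary 1

**Lemma 3.** *Let $F,\hat F$ be visible, with $F=\hat F\circ h$ and $\hat F=F\circ h'$. Suppose that $h(t)=(h_i(t_i),h_{-i}(t_{-i}))$, and that $h'$ splits in the same way. Then $h_i$ is a homeomorphism.*

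*Proof.* Define
$$d(s,s')=\max_{t_{-i}}\rho\big(F(s,t_{-i}),F(s',t_{-i})\big).$$
By visibility, $d$ is a continuous metric on the compact space $\Xi_i$, so it induces the given topology. Define $\hat d$ likewise. The two identities show that neither $h_i$ nor $h_i'$ decreases distances.

A self-map of a compact metric space that does not decrease distances is a surjective isometry (Burago et al., 2001, Thms. 1.6.14–1.6.15). Applying this to $h_i'h_i$ and $h_ih_i'$ shows that $h_i$ is a bijective isometry. ∎

Apply Thm. 1 in both directions. Each $S_i$ lies in some $\hat S_k$, since otherwise $F$ would ignore concept $i$. Symmetrically, each $\hat S_k$ lies in some $S_i$. Hence the maximal supports coincide.

Under the additional hypothesis, relabel so that $k=i$. The maps in both directions then split as in Lemma 3, which gives the claim. ∎

### B.4 Proof of Theorem 2

Parts (i) and (ii) follow from Cor. 1, because all supports are distinct and maximal.

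**Part (iv).** Both generators are affine in each argument. For $s,s'\in\Xi_i$ and $\lambda\in[0,1]$, the two states
$$h_i(\lambda s+(1-\lambda)s')\quad\text{and}\quad\lambda h_i(s)+(1-\lambda)h_i(s')$$
therefore give the same value of $\hat F$ in every context $h_{-i}(t_{-i})$. These are all the contexts, so visibility makes the states equal.

Thus $h_i$ is an affine homeomorphism. It maps extreme points onto extreme points, which are the point masses. This defines a homeomorphism $\tau_i$. Finite mixtures of point masses are dense, so $h_i$ is the push-forward by $\tau_i$. Evaluating (ii) at point masses gives the identity for $K$. The case $\hat F=F$ describes $\mathrm{Aut}(F)$.

**Part (iii).** We approach the target class through classes that agree with it on more and more variables. The next lemma combines the symmetries found along the way. It is a cubical version of Moore's filling argument for simplicial groups (May, 1967, Thm. 17.1).

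**Lemma 4.** *Let $\Gamma=\prod_s\Gamma_s$ be a product of groups, and let $I\subseteq[n]$. Suppose that $G^L\in\Gamma$ is given for every $L\supsetneq I$, with $G_s^L=G_s^{L+s}$ for all $s$. There is a word $H$ in the $G^L$ and their inverses, whose form depends only on $I$ and $n$, such that $H_k=G_k^{I+k}$ for all $k\notin I$.*

*Proof.* For $L\supseteq I$ and $P$ disjoint from $L$, define words by adding the elements of $P$ in increasing order:
$$H^{L,\emptyset}=\mathrm{id},\qquad H^{L,P+p}=H^{L,P}\,(H^{L+p,P})^{-1}\,G^{L+p}.$$
We claim that $H_k^{L,P}=G_k^{L+k}$ for $k\in P$, and argue by induction on $P$.

In a coordinate $k\in P$, the last two factors cancel, since $G_k^{L+p+k}=G_k^{L+p}$. In coordinate $p$, the first two factors cancel, since adding $p$ to every superscript leaves that coordinate unchanged. This proves the claim. Take $H=H^{I,[n]\setminus I}$. ∎

Use $h$ to identify the state spaces, so that $\hat F=F$. Fix a class $c^*$ at which the true model is rich. With the notation of Lemma 2, put
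$$a_s^I(\omega)=\omega_{s,S_s\setminus J_I},\qquad \hat a_s^I(\omega)=y_{s,S_s\setminus J_I}(\omega).$$
Call a function on $\Omega$ *$s$-local* if it depends only on coordinates $\omega_{i,E}$ with $E\subseteq S_s$. Then:

- **(P1)** $F(a^I)=F(\hat a^I)$ for $I\ne\emptyset$.
- **(P2)** $a_s^I$ and $\hat a_s^I$ are $s$-local, and do not change when $s$ is added to $I$.
- **(P3)** $a^\emptyset=\xi(c^*)$ and $\hat a^\emptyset=\hat\xi(c^*)$.

*The induction.* Let $\Gamma_s$ be the homeomorphism group of $\Xi_s$. By downward induction on $|I|$, we construct $G^I:\Omega\to\Gamma$ such that $G_s^I$ is $s$-local, $G_s^I=G_s^{I+s}$, and
$$G^I\in\mathrm{Aut}(F),\qquad G^Ia^I=\hat a^I.\tag{$*_I$}$$
By (P3), the statement $(*_\emptyset)$ at any one $\omega$ proves (iii).

Apply Lemma 4 pointwise to obtain $H$, and put $\tilde a=H^{-1}\hat a^I$. For $I=[n]$, the word $H$ is the identity. Each $H_s$ and $\tilde a_s$ is $s$-local. Wherever $(*_L)$ holds for all $L\supsetneq I$, (P1) and (P2) give
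$$H\in\mathrm{Aut}(F),\qquad \tilde a_k=a_k^I\ \ (k\notin I),\qquad F(\tilde a)=F(a^I).\tag{4}$$
It suffices to find $U$, with $U_i$ being $i$-local for $i\in I$ and $U_k=\mathrm{id}$ for $k\notin I$, such that
$$U\in\mathrm{Aut}(F),\qquad Ua^I=\tilde a.\tag{5}$$
Then $G^I=HU$ has all the required properties.

*Case $|I|\ge2$.* By Structural Diversity, each $S_s\setminus J_I$ is nonempty. So $a_1^I,\dots,a_n^I$ are distinct coordinates of $\Omega$.

For $i\in I$ and $s\ne i$, the set $S_s\setminus J_I$ contains the nonempty set $S_s\setminus S_i$. Hence $\tilde a_i$ ignores the coordinate $a_s^I$.

Let $U_i(\omega)$ send $t_i$ to the value of $\tilde a_i$ after the coordinate $a_i^I$ is reset to $t_i$. This is $i$-local, and $Ua^I=\tilde a$. Resetting all $n$ coordinates in (4) gives $F\circ U=F$. Lemma 3, with $h=h'=U$, shows that each $U_i$ is a homeomorphism.

*Case $I=\{i\}$.* The $a_s^I$ with $s\ne i$ are still free coordinates, and both $\tilde a_i$ and $a_i^I$ ignore them. By (4) and visibility, $\tilde a_i=a_i^I$. Take $U=\mathrm{id}$.

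*Case $I=\emptyset$.* By (4), $U=\mathrm{id}$ works. ∎

### B.5 Proof of Proposition 2

Take binary concepts whose tables are rich at every class, using Prop. 1. Assign each concept to a maximal support containing its own. This partitions the concepts into fewer than $n$ groups. Let $x$ list the product of the concepts in each group. The channel depends on every concept, so it is visible.

The second model has one binary concept per group and the identity channel. Its table for a group is the product of the true tables in that group. This model is equivalent, visible and structurally diverse.

It is also rich. Each group contains a concept whose support is the group's maximal support. Approximate the desired array with that concept, and approximate the constant $1$ with the others. ∎

### B.6 Proof of Theorem 3 and Corollary 2

We treat $C=[N]^u$ with $N\ge q$. Thm. 3 is the case $N=q$.

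Each event $B$ gives a pair $(F_B,\hat F_B)$ of multi-affine polynomials. These pairs lie in a space of dimension at most $2^{n+1}$. Choose at most $2^{n+1}$ events whose pairs span all the others. From now on, $F$ and $\hat F$ denote the resulting vector-valued polynomials. Together they have at most $D=4^{n+1}$ coefficients. Any identity $\hat F\circ h=F$ or $F\circ G=F$ extends to all events by linearity.

Put $Q=q^\Delta$, and give $\Omega=[q]^u$ the uniform measure. A function on $\Omega$ is now *$s$-local* if it depends only on $\omega_{S_s}$. Let $\mathbb K_s$ be the field generated over $\mathbb Q$ by all true table entries except those of concept $s$.

**Step 1: few numbers cannot encode a generic table.** Fix $c^*\in C$ and $J\subseteq[u]$. Let $a(\omega)=\xi(c^*_J,\omega_{J^c})$.

**Lemma 5.** *Let $e_1,\dots,e_r$ be real functions on $\Omega$, each ignoring at least $\Delta$ coordinates in $S_s\setminus J$. With probability at least $1-r/Q$, the number $a_s(\omega)$ is transcendental over $\mathbb K_s(e_1(\omega),\dots,e_r(\omega))$.*

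*Proof.* Condition on the coordinates outside $S_s\setminus J$, leaving $R=q^{|S_s\setminus J|}$ outcomes. On these, $a_s$ takes $R$ values that are algebraically independent over $\mathbb K_s$. The $e_l$ take at most $rR/Q$ values in total. So at most $rR/Q$ values of $a_s$ are algebraic over the extension of $\mathbb K_s$ that they generate. ∎

For each $i$, fix a component of $F$ that depends on $t_i$. Let the nonzero polynomial $\gamma_i(t_{-i})$ be its coefficient of $t_i$.

Suppose $J\subseteq S_i$. Apply Lemma 5 to each $s\ne i$, with the coefficients as constant functions. Outside an event of probability at most $nD/Q$, the tuple $a_{-i}$ is algebraically independent over the coefficient field. Therefore
$$\Pr[\gamma_i(a_{-i})=0]\le nD/Q.\tag{6}$$

**Step 2: the structure.** Fix $i$ and take $J=\emptyset$. By (6), we can fix the coordinates outside $S_i$ so that $\gamma_i\ne0$ on a fraction at least $1-nD/Q$ of the remaining $q^{|S_i|}$ classes.

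At each such class, solve the equation $F(\xi)=\hat F(\hat\xi)$ for $\xi_i$. The result lies in the field generated over $\mathbb K_i$ by the coefficients and by the estimated entries on this slice. Comparing transcendence degrees gives
$$(1-nD/Q)\,q^{|S_i|}\le D+\sum_kq^{|S_i\cap\hat S_k|}.$$
Since $q^{|S_i|}\ge Q>(n+1)D\,2^n$,
$$\sum_kq^{-|S_i\setminus\hat S_k|}>1-2^{-n}.\tag{7}$$

Subtract these at most $n$ terms from $1$ in decreasing order. Each remainder is an integer multiple of the next term. So a positive remainder either becomes zero or keeps at least half its value.

By (7), it must become zero at some point, and the terms used until then are all at least $2^{-n}$. Hence there is a nonempty set $P_i$ with
$$\sum_{k\in P_i}q^{|S_i\cap\hat S_k|}=q^{|S_i|},\qquad q^{|S_i\setminus\hat S_k|}\le2^n\quad(k\in P_i).$$

Suppose $k\in P_i\cap P_{i'}$ with $i\ne i'$. The set $\hat S_k\setminus S_i$ contains $(S_{i'}\setminus S_i)\setminus(S_{i'}\setminus\hat S_k)$. Thus $q^{|\hat S_k\setminus S_i|}\ge Q2^{-n}>n$. It follows that, for every $k$,
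$$\sum_{i:\,k\in P_i}q^{|S_i\cap\hat S_k|}\le q^{|\hat S_k|},$$
with strict inequality if $k$ belongs to two or more of the sets $P_i$.

Summing over $k$ gives $\sum_iq^{|S_i|}\le\sum_kq^{|\hat S_k|}$. The assumed reverse inequality forces equality for every $k$, so the $P_i$ are disjoint. Since $\hat n\le n$, they are singletons and $\hat n=n$. If $P_i=\{k\}$, then $|S_i|=|S_i\cap\hat S_k|=|\hat S_k|$, so $\hat S_k=S_i$. This proves item 1.

**Step 3: one comparison.** Let $c^I(\omega)$ equal $c^*$ on $J_I$ and $\omega$ elsewhere. Put
$$a^I=\xi(c^I),\qquad \hat a^I=\hat\xi(c^I),\qquad \delta=2n^2D/Q.$$
For $I\ne\emptyset$, the class $c^I$ belongs to the design of Cor. 2, so the models agree there.

**Lemma 6.** *Let $|I|\ge2$, $a=a^I$ and $F'\in\{F,\hat F\}$. Let $b_i$ be $i$-local for $i\in I$, and let $b_k=a_k$ for $k\notin I$. Suppose that $F(a)=F'(b)$ with probability at least $1-\eta$.*

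*Then there are $i$-local invertible affine maps $U_i$, equal to the identity for $i\notin I$, such that $Ua=b$ and $F'\circ U=F$ with probability at least $1-(n+1)\eta-\delta$.*

*Proof.* Draw an independent uniform $\omega'$. For $i\in I$, let $\omega^i$ equal $\omega$ on $S_i$ and $\omega'$ elsewhere. Each $\omega^i$ is uniform. Let $\mathbb L$ be the field generated by the coefficients and by the numbers $a_k(\omega^i),b_k(\omega^i)$, for $i\in I$ and $k\ne i$. Consider three events.

- **(a)** $F(a)=F'(b)$ holds at $\omega$ and at every $\omega^i$.
- **(b)** $\gamma_i(a_{-i}(\omega^i))\ne0$ for every $i\in I$.
- **(c)** $a_1(\omega),\dots,a_n(\omega)$ are algebraically independent over $\mathbb L$.

Event (a) fails with probability at most $(n+1)\eta$. By (6), event (b) fails with probability at most $n^2D/Q$.

For (c), fix $\omega'$ and $s$. The generators of $\mathbb L(a_{-s}(\omega))$ that need not lie in $\mathbb K_s$ are:

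- the coefficients;
- $a_s(\omega^i)$ for $i\in I\setminus\{s\}$, which is $i$-local as a function of $\omega$;
- $b_k(\omega^i)$ for distinct $i,k\in I$, which is both $i$-local and $k$-local.

There are at most $D+n^2$ of these. Each is $l$-local for some $l\in I\setminus\{s\}$. It therefore ignores $S_s\setminus S_l$, which is a subset of $S_s\setminus J_I$ of size at least $\Delta$. By Lemma 5 and a union bound over $s$, event (c) fails with probability at most $n(D+n^2)/Q\le n^2D/Q$.

Suppose all three events hold. The functions $a_i$ and $b_i$ take the same values at $\omega^i$ as at $\omega$. So the chosen component of (a) at $\omega^i$ reads
$$\alpha+\gamma\,a_i(\omega)=\alpha'+\gamma'\,b_i(\omega),\qquad \alpha,\gamma,\alpha',\gamma'\in\mathbb L.$$
Here $\gamma\ne0$ by (b). Also $\gamma'\ne0$, since otherwise $a_i(\omega)\in\mathbb L$, contrary to (c).

Define $U_i(t)=(\alpha-\alpha'+\gamma t)/\gamma'$ whenever $\gamma\gamma'\ne0$, and $U_i=\mathrm{id}$ otherwise. For fixed $\omega'$, this is $i$-local.

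On the three events, $Ua=b$. The polynomial $F'\circ U-F$ has coefficients in $\mathbb L$ and vanishes at $a(\omega)$. By (c), it is zero. Finally, fix an $\omega'$ whose conditional failure probability is at most the average. ∎

Apply Lemma 6 with $I=[n]$, $F'=\hat F$, $b=\hat a^I$ and $\eta=0$. Since $\delta<1$, some value $h$ of $U$ satisfies $\hat F\circ h=F$. This proves item 2.

**Step 4: every class.** Fix this $h$, and replace $(\hat\xi,\hat F)$ by $(h^{-1}\hat\xi,F)$. For any $c^*\in C$, properties (P1)–(P3) now hold. Run the induction of B.4 with $\Gamma_s$ the affine group of $\mathbb R$, allowing $(*_I)$ to fail with probability $\varepsilon_I$. Locality and the identities $G_s^I=G_s^{I+s}$ still hold everywhere by construction.

Statement (4) fails with probability at most $\eta=\sum_{L\supsetneq I}\varepsilon_L$. We obtain (5) as follows.

- If $|I|\ge2$, apply Lemma 6 with $F'=F$ and $b_i=\tilde a_i$ for $i\in I$.
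- If $I=\{i\}$, then (4) forces $\tilde a_i=a_i^I$ whenever $\gamma_i(a^I_{-i})\ne0$. Take $U=\mathrm{id}$ and use (6).
- If $I=\emptyset$, take $U=\mathrm{id}$.

In every case,
$$\varepsilon_I\le(n+2)\sum_{L\supsetneq I}\varepsilon_L+\delta.$$

Put $\lambda=8n^2$. We show by downward induction that $\varepsilon_I\le\delta\lambda^{n-|I|}$. This is clear for $I=[n]$. For $r=n-|I|\ge1$,
$$\sum_{L\supsetneq I}\lambda^{n-|L|}=(1+\lambda)^r-\lambda^r\le\lambda^r(e^{r/\lambda}-1)\le2n\lambda^{r-1}.$$
Since $2n(n+2)\le\lambda/2$ and $1\le\lambda^r/2$, the bound follows. In particular,
$$\varepsilon_\emptyset\le\frac{8n^2(32n^2)^n}{Q}<\frac{(6n)^{2n+2}}{Q}\le1.$$

So $(*_\emptyset)$ holds at some $\omega$. In the original coordinates, it says that $\hat\xi(c^*)=h(G\,\xi(c^*))$ for some $G\in\mathrm{Aut}(F)$. This proves item 3.

It also gives $\hat F(\hat\xi(c^*))=F(\xi(c^*))$. We used agreement of the models only on the design of Cor. 2, so that corollary follows. ∎
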